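# Sharp minimax constants and the price of dependence for the distribution of latent proportions in bivariate Poisson mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two counts are conditionally independent Poisson variables with means $SU$ and $S(1-U)$, where $(S,U)$ has an arbitrary law on $[a,b]\times[0,1]$. The logarithmic minimax exponent for $\mathbb E[U]$ was recently determined. We ask how much of the *distribution* of $U$ can be recovered, and how much is lost through its dependence on $S$. We show that $n$ observations are worth, to first order, $N_n$ exact moments of $U$. Here $N_n=\sqrt{a/b}\,\log n/\log\log n$ if $b<\infty$, and $N_n=\sqrt{a\log n}$ if $b=\infty$. Under independence the number is $\log n/\log\log n$, whereas zero covariance leaves it at $N_n$. The minimax Wasserstein risk for the law of $U$ is asymptotic to $\pi/(4N_n)$. For every analytic $g$, we find the exact minimax exponent of $\mathbb E[g(U)]$, which obeys a Möbius addition law. For nonsmooth functionals, we determine exactly which risks can be attained simultaneously with and without independence.

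**MSC:** Primary 62G05; secondary 62G20, 41A10.

**Keywords:** Poisson mixtures, latent proportions, exact minimax constants, Wasserstein distance, incomplete polynomials, adaptive estimation.

## 1. Introduction

When two types of events are counted in each of many units, the share of the first type usually varies between units. Its average does not tell us whether the population is homogeneous or polarized, or how diverse a typical unit is. Those questions concern the distribution of the shares. Fine features of that distribution are visible only in units with many events, and such units may be unrepresentative.

Mixed Poisson models [12] describe this situation naturally. We observe $n$ independent copies of $Y=(X_1,X_2)$ where, given a latent pair $(S,U)$ with law $Q$,

$$
X_1\sim\operatorname{Pois}(SU),\qquad X_2\sim\operatorname{Pois}\{S(1-U)\}
\tag{1.1}
$$

independently. The only assumptions are $0\le U\le1$ and $a\le S\le b$, with $0<a<b\le\infty$ known. Our targets are the law of $U$ and the functionals $\mathbb E[g(U)]$.

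Greenshtein and Ritov [11] use this model for post-stratification and prove that nonparametric maximum likelihood is consistent. For univariate Poisson mixtures, linear functionals are studied in [7], and exact constants for mixing-density estimation are obtained in [17]. The Wasserstein rate on a bounded interval is $\log\log n/\log n$ [16]. Minimax rates are also known for binomial mixtures [13, 21, 22], in settings where the number of trials carries no information about the success probability.

The closest work is that of Ali [1]. For $b<\infty$, put

$$
L_n=\frac{\log n}{\log\log n},\qquad r=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.
$$

Ali shows that the minimax root mean squared error for $\mathbb E[U]$ is $r^{(1+o(1))L_n}$. He also constructs an estimator that keeps this exponent and is parametric when $\operatorname{Cov}(S,U)=0$. These results rest on approximating the constant $1$ on $[a,b]$ by a polynomial with a simple zero at the origin.

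The $k$th moment of $U$ requires a zero of order $k$, and recovering a distribution requires $k$ to grow with $n$. Resolving $U$ and removing the influence of $S$ then compete for the same polynomial degree. This competition does not arise for the mean, or in the one-dimensional problems above.

Our first contribution determines its outcome. Define

$$
N_n=\begin{cases}\sqrt{a/b}\;L_n,&b<\infty,\\[2pt] \sqrt{a\log n},&b=\infty.\end{cases}
\tag{1.2}
$$

For every continuous $g$, the minimax error for $\mathbb E[g(U)]$ lies between the errors of best polynomial approximation of $g$ at degrees $(1\pm\varepsilon)N_n$, up to a remainder exponentially small in $N_n$. Under independence, $L_n$ replaces $N_n$. We also obtain the exact Wasserstein risk

$$
\inf_{\widehat G}\sup_Q\mathbb E_Q W_1\bigl(\widehat G,\operatorname{Law}_Q(U)\bigr)\sim\frac{\pi}{4N_n}.
$$

Dependence therefore costs exactly a factor $\sqrt{b/a}$ when the intensity is bounded. It changes the rate when the intensity is unbounded.

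The second contribution concerns analytic functionals. If $b<\infty$ and the degree-$k$ approximation error of a nonconstant $g$ decays like $\rho^k$, the minimax error is

$$
\left(\frac{r+\rho}{1+r\rho}\right)^{(1+o(1))L_n}.
$$

The minimax theorem of [1] is the case $g(u)=u$, for which $\rho=0$. We also find the exponent for $b=\infty$.

The third contribution concerns adaptation. Zero covariance improves the exponent only for affine $g$, so independence is the more useful submodel here. For nonsmooth functionals, we find the exact region of risks attainable on this submodel and on the full model together.

Several of our tools are classical. The duality between polynomial approximation and moment matching is used as in [1, 6, 14]. Polynomials with a high-order zero are the incomplete polynomials of Lorentz [15], whose square-root threshold was shown to be sharp by Saff and Varga [18]. We prove the quantitative form we need, uniformly in $b$. The factor $\pi/4$ comes from Favard's theorem [9, Chapter 7].

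Section 2 introduces the observable moments. Section 3 gives the minimax bounds and Section 4 treats adaptation. Section 5 contains examples, and Section 6 discusses limitations. All proofs are in the appendix.

## 2. Model and observable moments

### 2.1. Mixing classes and Chebyshev moments

When $b=\infty$, read $[a,b]$ as $[a,\infty)$. We use three classes:

- $\mathcal Q$ contains all probability laws on $[a,b]\times[0,1]$.
- $\mathcal Q_0$ contains those with $\mathbb E S<\infty$ and $\operatorname{Cov}(S,U)=0$.
- $\mathcal Q_\perp$ contains the product laws.

Write $P_Q$ for the law of $Y$, $G_Q$ for the law of $U$, and $\theta_g(Q)=\int g\,dG_Q$.

Let $\varphi_k(u)=T_k(1-2u)$, where $T_k$ is the Chebyshev polynomial, and put $t_k(G)=\int\varphi_k\,dG$. We abbreviate $t_k(G_Q)$ to $t_k$. The $\varphi_k$ are orthogonal under the arcsine law $\gamma$ on $[0,1]$, with $\int\varphi_k^2\,d\gamma=1/2$ for $k\ge1$.

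The coefficients of $\varphi_k(u)=\sum_i a_{k,i}u^i$ alternate in sign, so $\sum_i|a_{k,i}|=T_k(3)\le6^k$. With $D=X_1+X_2$ and $(x)_i$ the falling factorial, define

$$
H_k(Y)=\sum_{i=0}^k a_{k,i}\frac{(X_1)_i}{(D)_i}\quad\text{if }D\ge k,
$$

and $H_k(Y)=0$ otherwise. Given $(D,S,U)$, the count $X_1$ is $\operatorname{Bin}(D,U)$. Hence

$$
|H_k|\le6^k,\qquad \mathbb E[H_k(Y)\mid D,S,U]=\varphi_k(U)\mathbf 1\{D\ge k\}.
\tag{2.1}
$$

Suppose that $A$ is entire and vanishes to order at least $k$ at zero. Define $h$ by $e^sA(s)=\sum_jh(j)s^j/j!$. Then $h(j)=0$ for $j<k$, and whenever $h(D)$ is integrable,

$$
\mathbb E_Q[h(D)H_k(Y)]=\mathbb E_Q[A(S)\varphi_k(U)].
\tag{2.2}
$$

To estimate $t_k$, we need $A$ close to $1$ on $[a,b]$ and $h(D)$ of moderate variance.

### 2.2. Incomplete polynomials

Let $\mathcal A_{k,m}=\operatorname{span}\{s^k,\dots,s^m\}$, which is $\{0\}$ if $k>m$. For finite $b$, put

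$$
d_{k,m}=\min_{A\in\mathcal A_{k,m}}\|1-A\|_{[a,b]},
$$

where the norm is the supremum norm. Let $\kappa=\sqrt{a/b}\in[0,1)$. For $v\in[0,\infty]$ and $\tau=\tanh(v/2)$, define

$$
\Lambda_\kappa(v)=\frac2\kappa\operatorname{artanh}(\kappa\tau),\qquad \Lambda_0(v)=2\tau.
$$

We write $\Lambda=\Lambda_\kappa$. This function is continuous in $\kappa$, and

$$
\Lambda'(v)=\frac{1-\tau^2}{1-\kappa^2\tau^2}
$$

decreases strictly from $1$ to $0$. In particular, $\Lambda(v)<v$ for $v>0$, and $\Lambda(v)/v\to1$ as $v\to0$. For finite $b$ and $\rho=e^{-v}$,

$$
q:=\frac{r+\rho}{1+r\rho}=\frac{1-\kappa\tau}{1+\kappa\tau}=e^{-\kappa\Lambda(v)}.
\tag{2.3}
$$

Lemma A.1 bounds $d_{k,m}$ by an explicit multiple of $\exp\{kv-\kappa m\Lambda(v)\}$, for every $v>0$. Small values of $v$ give the threshold $k\approx\kappa m$. The other values give the exponents of analytic functionals.

## 3. Sharp minimax bounds

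### 3.1. Risks and moment estimators

Let $\|\cdot\|_Q$ be the $L^2$ norm under $P_Q^{\otimes n}$. For a class $\mathcal C$, define

$$
R_n(g,\mathcal C)=\inf_{\widehat\theta}\sup_{Q\in\mathcal C}\|\widehat\theta-\theta_g(Q)\|_Q,
\qquad
\mathcal W_n(\mathcal C)=\inf_{\widehat G}\sup_{Q\in\mathcal C}\mathbb E_QW_1(\widehat G,G_Q).
$$

Here $W_1$ is the $L^1$ distance between distribution functions, or equivalently between quantile functions. Note that $R_n$ is a root mean squared error. Let $E_x(g)$ be the error of best uniform approximation of $g$ on $[0,1]$ by polynomials of degree at most $x$.

Fix $\beta\in(0,1)$. For finite $b$, let $A_k$ attain $d_{k,m}$ with $m=\lfloor\beta L_n\rfloor$. For $b=\infty$, let $A_k$ be the entire function constructed in Lemma A.2 as a limit of incomplete polynomials. With $h_k$ associated to $A_k$ as in (2.2), set

$$
\widehat t_k=\frac1n\sum_{i=1}^nh_k(D_i)H_k(Y_i),\qquad 1\le k\le N_n,
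\tag{3.1}
$$

and $\widehat t_k=0$ for $k>N_n$.

Under independence, no correction for $S$ is needed. We let $\widetilde t_k$ be the average of $H_k(Y_i)$ over the units with $D_i\ge\lfloor(1-\varepsilon)L_n\rfloor$, or zero if there are none.

### 3.2. Minimax lower bound and moment threshold

Take two laws of $U$ whose moments agree up to order $(1+\varepsilon)N_n$, and place each at intensity $a$. Their higher moments could still distinguish them. We cancel those discrepancies by a signed measure at larger intensities. Its mass can be exponentially small, because the relevant incomplete polynomials are exponentially small at $a$. The two laws of $U$ are thus almost unchanged, while the samples become indistinguishable.

**Theorem 3.1.** *Fix $0<a<b\le\infty$ and $\varepsilon\in(0,1)$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $g\in C[0,1]$ with $\|g\|_\infty\le1$,*

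$$
E_{(1+\varepsilon)N_n}(g)-e^{-cN_n}\le R_n(g,\mathcal Q_0)\le R_n(g,\mathcal Q)\le E_{(1-\varepsilon)N_n}(g)+e^{-cN_n}
$$

*and*

$$
E_{(1+\varepsilon)L_n}(g)-n^{-c}\le R_n(g,\mathcal Q_\perp)\le E_{(1-\varepsilon)L_n}(g)+n^{-c}.
$$

*Proof.* See Appendix A.

**Remark 3.1.** The function $g$ may depend on $n$. Since $E_x(\varphi_k)=\mathbf 1\{x<k\}$, the transition for Chebyshev moments is abrupt. The risk $R_n(\varphi_k,\mathcal Q)$ tends to zero for $k\le(1-\varepsilon)N_n$. For $k>(1+\varepsilon)N_n$, it tends to one, which is the risk of ignoring the data.

### 3.3. Exact Wasserstein constant and sharp exponents

To estimate the whole law, take $K=\lfloor(1-\varepsilon)N_n\rfloor$ and set

$$
\widehat F\Bigl(\sin^2\frac\phi2\Bigr)=\frac\phi\pi+\frac1K\sum_{k=1}^{K-1}\cot\Bigl(\frac{k\pi}{2K}\Bigr)\,\widehat t_k\sin k\phi,
\qquad 0\le\phi\le\pi.
\tag{3.2}
$$

Let $\widehat G$ have quantile function $y\mapsto\operatorname{Leb}\{u\in[0,1]:\widehat F(u)<y\}$. This is monotone rearrangement, as in [8]. With $\beta=1-\varepsilon/2$ and $\varepsilon\to0$ slowly, $\widehat G$ attains the first constant below.

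**Theorem 3.2.** *For fixed $0<a<b\le\infty$,*

$$
\mathcal W_n(\mathcal Q)\sim\mathcal W_n(\mathcal Q_0)\sim\frac{\pi}{4N_n},
\qquad
\mathcal W_n(\mathcal Q_\perp)\sim\frac{\pi}{4L_n}.
$$

*Proof.* See Appendix A.

For analytic $g$, the remainder in Theorem 3.1 matters. Put

$$
\rho(g)=\limsup_{k\to\infty}E_k(g)^{1/k}.
$$

By Bernstein's theorem [9, Chapter 7], $\rho(g)<1$ exactly when $g$ is analytic on $[0,1]$, and $\rho(g)=0$ exactly when $g$ is entire.

**Theorem 3.3.** *Let $g\in C[0,1]$ be nonconstant, and let $\rho=\rho(g)$. Then*

$$
\limsup_{n\to\infty}R_n(g,\mathcal Q)^{1/L_n}=\frac{r+\rho}{1+r\rho}\qquad(b<\infty),
$$

$$
\limsup_{n\to\infty}\frac{\log R_n(g,\mathcal Q)}{\sqrt{\log n}}=-2\sqrt a\,\frac{1-\rho}{1+\rho}\qquad(b=\infty).
$$

*If $E_k(g)^{1/k}$ converges, these upper limits are limits. If $g$ is not affine, the same statements hold for $\mathcal Q_0$.*

*Proof.* See Appendix A.

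**Remark 3.2.** For $0<\rho<1$, the lower bound perturbs a single Chebyshev moment, of order about $\Lambda'(-\log\rho)N_n$. This is a fraction of $N_n$ strictly less than one. The exponent is therefore set by a moment that is consistently estimable.

## 4. Undetectable dependence and adaptive estimation

One of the two mixing laws in Section 3.2 can be taken to be a product law. No test of independence can therefore exclude the least favorable dependent alternative. In the terminology of Cai and Low [5], the between-class modulus is asymptotically as large as the modulus of the full class.

Suppose that $E_k(g)\sim C_gk^{-p}$ with $C_g,p>0$. Theorem 3.1 gives

$$
R_n(g,\mathcal Q)\sim C_gN_n^{-p},\qquad R_n(g,\mathcal Q_\perp)\sim C_gL_n^{-p}.
\tag{4.1}
$$

Call $(x,y)$ *attainable* if one sequence of estimators has maximal root mean squared error at most $(x+o(1))R_n(g,\mathcal Q)$ on $\mathcal Q_\perp$, and at most $(y+o(1))R_n(g,\mathcal Q)$ on $\mathcal Q$.

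Let $\widehat\theta$ and $\widetilde\theta$ be the estimators for $\mathcal Q$ and $\mathcal Q_\perp$ from the proof of Theorem 3.1. We combine them by limited translation, in the manner of Efron and Morris [10]:

$$
\widehat\theta^{\rm ad}=\operatorname{median}\{\widehat\theta-z_n,\ \widetilde\theta,\ \widehat\theta+z_n\},\qquad z_n\ge0.
\tag{4.2}
$$

**Theorem 4.1.** *Suppose that $E_k(g)\sim C_gk^{-p}$ with $C_g,p>0$. The pair $(x,y)$ is attainable if and only if*

$$
x\ge\kappa^p,\qquad y\ge1,\qquad x+y\ge2.
$$

*Among estimators that are asymptotically minimax on $\mathcal Q_\perp$, the smallest possible $y$ is $2-\kappa^p$.*

*For Wasserstein loss, the maximal risks of any estimator on $\mathcal Q_\perp$ and on $\mathcal Q$ sum to at least $(2-o(1))\mathcal W_n(\mathcal Q)$.*

*Proof.* See Appendix A.

Any gain under independence is thus paid for by an equal loss on the full model. When $b=\infty$, the faster rate under independence is available at the price of exactly a factor two.

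## 5. Examples

**Nonsmooth targets.** If $p>0$ is not an even integer, the degree-$k$ approximation error of $|x|^p$ on $[-1,1]$ is asymptotic to $C_p^*k^{-p}$ with $C_p^*>0$ [2]. The value $C_1^*=0.2801\ldots$ is Bernstein's constant. Theorem 3.2 and (4.1) give the following asymptotic risks, where $\alpha>0$ is not an integer.

| Target | Independence | Full model, $b<\infty$ | Full model, $b=\infty$ |
|---|---|---|---|
| Law of $U$ | $\dfrac{\pi}{4L_n}$ | $\sqrt{\dfrac ba}\,\dfrac{\pi}{4L_n}$ | $\dfrac{\pi}{4\sqrt{a\log n}}$ |
| $\mathbb E\lvert 2U-1\rvert$ | $\dfrac{C_1^*}{L_n}$ | $\sqrt{\dfrac ba}\,\dfrac{C_1^*}{L_n}$ | $\dfrac{C_1^*}{\sqrt{a\log n}}$ |
| $\mathbb E[U^\alpha]$ | $\dfrac{C_{2\alpha}^*}{(2L_n)^{2\alpha}}$ | $\Bigl(\dfrac ba\Bigr)^{\alpha}\dfrac{C_{2\alpha}^*}{(2L_n)^{2\alpha}}$ | $\dfrac{C_{2\alpha}^*}{(4a\log n)^{\alpha}}$ |

**Mean Simpson diversity.** For $g(u)=2u(1-u)$ and finite $b$, the error is $r^{(1+o(1))L_n}$ on both $\mathcal Q$ and $\mathcal Q_0$. The parametric rate that zero covariance gives for the mean is already lost for a quadratic.

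**Correction for unequal detection.** Multiplying the odds by a known $\omega>1$ gives $g(u)=\omega u/(\omega u+1-u)$, for which $E_k(g)^{1/k}\to(\sqrt\omega-1)/(\sqrt\omega+1)$. For finite $b$, Theorem 3.3 yields

$$
R_n(g,\mathcal Q)^{1/L_n}\longrightarrow\frac{\sqrt{\omega b}-\sqrt a}{\sqrt{\omega b}+\sqrt a}.
$$

At the level of exponents, the correction costs as much as enlarging $b$ to $\omega b$.

## 6. Discussion

The information about the law of $U$ is governed by the number $N_n$, and the cost of dependence by the ratio $L_n/N_n$. The results are asymptotic, with $a$ and $b$ fixed and known. Since $N_n$ grows slowly, the limiting constants should not be read as finite-sample approximations, and we report no simulations.

For analytic functionals we have determined exponents, but not multiplicative constants. For Wasserstein loss, Theorem 4.1 rules out sharp adaptation but does not describe the whole attainable region.

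## Appendix A. Proofs of the main results and auxiliary bounds

Constants $C,c>0$ may change between lines. They may depend on $a,b$ and on fixed parameters such as $\varepsilon,\beta,v$, but not on $n,k,Q$. Statements involving $n$ hold for all sufficiently large $n$. We use repeatedly that $N_n=o(\log n)$, and that $m!=n^{x+o(1)}$ when $m\sim xL_n$.

Write $\operatorname{TV}_n(Q,Q')$ for the total variation distance between $P_Q^{\otimes n}$ and $P_{Q'}^{\otimes n}$. For any metric $\mathsf d$, parameter $T$ and estimator $\widehat T$, the triangle inequality gives

$$
\mathbb E_Q\mathsf d(\widehat T,T(Q))+\mathbb E_{Q'}\mathsf d(\widehat T,T(Q'))
\ge\mathsf d(T(Q),T(Q'))\{1-\operatorname{TV}_n(Q,Q')\}.
\tag{A.1}
$$

### Auxiliary bounds

For finite $b$, define

$$
B(w)=\frac{w+r}{1+rw},\qquad B(w)^k=\sum_{j\ge0}c_{k,j}w^j.
$$

The use of $B$ was suggested by the inscribed-ellipse method for polynomials on convex bodies [3], applied to the trapezoid $\{\lambda_1,\lambda_2\ge0,\ a\le\lambda_1+\lambda_2\le b\}$. Much finer information on the coefficients $c_{k,j}$ is available in [4, 19]. We need only elementary bounds.

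**Lemma A.1 (Incomplete polynomials).** *Let $b<\infty$, $k\ge1$, $m\ge0$ and $0<v<\infty$. With $\rho,\tau,q$ as in (2.3):*

1. *$|c_{k,j}|\le\min\{1,k/j\}\rho^{-k}q^j$, and $\sum_j|c_{k,j}|q^{-j}\ge\rho^{-k}$.*
2. *$d_{k,m}\le3\bigl\{1+\frac{k}{(m+1)\kappa\tau}\bigr\}\rho^{-k}q^{m+1}$.*
3. *$d_{k,m}\ge r^m$, and $d_{k,m}\ge|c_{k,j}|$ for every $j>m$.*
4. *$|A(a\Lambda'(v))|\le\rho^kq^{-m}\|A\|_{[a,b]}$ for every $A\in\mathcal A_{k,m}$.*

*Proof.* The function

$$
s(w)=\frac{a+b}2+\frac{b-a}4(w+w^{-1})
$$

maps the unit circle onto $[a,b]$ and has simple zeros at $-r$ and $-1/r$. Also $B(1/w)=1/B(w)$, and $|B|=1$ on the unit circle.

(1) Since $r<q<1$, $B$ is analytic on $|w|\le1/q$. It maps the circle $|w|=1/q$ bijectively onto the circle whose diameter has endpoints $B(-1/q)=-1/\rho$ and $B(1/q)\in(0,1/\rho)$. Hence $|B|\le1/\rho$ there, and $\oint|B'||dw|\le2\pi/\rho$. Cauchy's formula, applied to $B^k$ and to its derivative, gives the two upper bounds. Evaluating the series at $-1/q$ gives the lower bound.

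(2) Let $3\delta$ denote the claimed bound. If $\delta\ge1/3$, take $A=0$. Otherwise, part 1 and $1-q\ge\kappa\tau$ give

$$
\sum_{j>m}|c_{k,j}|\le\delta,\qquad \sum_{j\ge2m+2}|c_{2k,j}|\le\delta^2.
$$

By a Neumann series in $\ell^1$, the system

$$
z_j+\sum_{l>m}c_{2k,j+l}z_l=c_{k,j},\qquad j>m,
$$

has a real solution with $\sum|z_j|\le\delta/(1-\delta^2)$. On the unit circle, put

$$
Z(w)=\sum_{j>m}z_jw^j,\qquad f(w)=1-B(w)^{-k}Z(w)-B(w)^kZ(1/w).
$$

Then $f$ is real, $f(w)=f(1/w)$, and $|1-f|\le3\delta$.

The system says that all Fourier coefficients of $B^kf$ above index $m$ vanish. Thus $B^kf=w^m\Psi(1/w)$, where $\Psi$ has an absolutely convergent Taylor series on the closed unit disc. Replacing $w$ by $1/w$ gives

$$
w^mf(w)=B(w)^k\Psi(w).
$$

The Fourier coefficients of $f$ therefore vanish below $-m$, and by symmetry above $m$. Hence $f=A\circ s$ for a real polynomial $A$ of degree at most $m$. The last identity extends to the disc, so $A\circ s$ vanishes to order at least $k$ at $-r$. Thus $A\in\mathcal A_{k,m}$.

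(3) Let $A\in\mathcal A_{k,m}$. The polynomial $w^m\{1-A(s(w))\}$ has modulus $r^m$ at $-r$, so the maximum principle gives the first bound. The pole of $B^k$ at $-1/r$ is cancelled in $B^k(A\circ s)$, which is therefore a Laurent polynomial with no power above $m$. For $j>m$, $c_{k,j}$ is consequently a Fourier coefficient of $B^k(1-A\circ s)$. This gives the second bound.

(4) The function $w^mA(s(w))B(w)^{-k}$ is analytic on the closed unit disc. Apply the maximum principle at $-q$, where $B(-q)=-\rho$ and

$$
s(-q)=a-(b-a)\frac{\kappa^2\tau^2}{1-\kappa^2\tau^2}=a\Lambda'(v).\qquad\square
$$

**Lemma A.2 (Uniform moment estimation).** *For fixed $\beta\in(0,1)$ and $v\in(0,\infty)$, and all $k\ge1$,*

$$
\sup_{Q\in\mathcal Q}\|\widehat t_k-t_k\|_Q\le C\exp\{kv-\beta N_n\Lambda(v)\}.
\tag{A.2}
$$

*For $\varepsilon\in(0,1)$ and $\beta=1-\varepsilon/2$,*

$$
\sup_{Q\in\mathcal Q}\sum_{1\le k\le(1-\varepsilon)N_n}\|\widehat t_k-t_k\|_Q\le e^{-cN_n},
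\qquad
\sup_{Q\in\mathcal Q_\perp}\sum_{1\le k\le(1-\varepsilon)L_n}\|\widetilde t_k-t_k\|_Q\le n^{-c}.
\tag{A.3}
$$

*Proof.* For $k>N_n$, (A.2) follows from $|t_k|\le1$ and $\Lambda(v)\le v$. Let $k\le N_n$ and $M=\beta N_n$.

*Bounded intensity.* Here $m=\lfloor M/\kappa\rfloor$, so $(m+1)\kappa\ge M$. Lemma A.1(2) and comparison with $A=0$ give

$$
\|1-A_k\|_{[a,b]}\le\min\Bigl\{1,\ 3\Bigl(1+\frac1{\beta\tau}\Bigr)e^{kv-M\Lambda(v)}\Bigr\}.
\tag{A.4}
$$

Under the substitution $s=a+(b-a)\sin^2(z/2)$, $A_k$ becomes a trigonometric polynomial of degree at most $m$, bounded by $2$ for real $z$. Therefore

$$
|A_k(s)|\le2e^{m|\operatorname{Im}z|},\qquad z\in\mathbb C.
\tag{A.5}
$$

By Cauchy's estimates, $A_k=\sum_j\alpha_js^j$ has $\sum_j|\alpha_j|\le C^m$. Moreover $h_k(D)=\sum_j\alpha_j(D)_j$. As in [1],

$$
\mathbb E[(D)_j^2\mid S=s]=j!\,s^j\sum_{i=0}^j\binom ji\frac{s^i}{i!}\le e^bj!(2b)^j.
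$$

Thus $\mathbb E_Qh_k(D)^2\le C^mm!=n^{\beta+o(1)}$.

*Unbounded intensity.* Keep $n,k,M$ fixed. On $[a,b']$, take the best approximant to $1$ from $\mathcal A_{k,m}$ with $m=\lfloor M\sqrt{b'/a}\rfloor$. It satisfies (A.4) and (A.5) for that interval. As $b'\to\infty$, the exponent in (A.5) converges, locally uniformly in $s$, to $2M|\operatorname{Im}\sqrt{s/a-1}|$.

By Montel's theorem, a subsequence converges to an entire function $A_k$. This function is real on the real line, vanishes to order at least $k$ at zero, and satisfies (A.4) on $[a,\infty)$ for every $v$. Since $M^2=\beta^2a\log n$,

$$
2M\bigl|\operatorname{Im}\sqrt{s/a-1}\bigr|
\le\beta\sqrt{2\log n\,(|s|-\operatorname{Re}s+2a)}
\le\beta\Bigl(\tfrac12\log n+|s|-\operatorname{Re}s+2a\Bigr).
$$

For $j\ge1$, Cauchy's formula for $e^sA_k(s)$ on $|s|=j$ gives

$$
|h_k(j)|\le Cn^{\beta/2}\,\frac{j!\,e^j}{j^j}\int_{-\pi}^{\pi}e^{-(1-\beta)j(1-\cos\phi)}\,d\phi\le Cn^{\beta/2},
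$$

because the fraction is $O(\sqrt j)$ and the integral is $O(1/\sqrt j)$.

*Risk bounds.* In both cases, (2.2) bounds the bias of $\widehat t_k$ by (A.4). Its standard deviation is at most $6^{N_n}n^{(\beta-1)/2+o(1)}\le e^{-M\Lambda(v)}$. This proves (A.2). For the first part of (A.3), choose $v$ so small that $(1-\varepsilon)v<\beta\Lambda(v)$.

*Independence.* Let $K=\lfloor(1-\varepsilon)L_n\rfloor$, and let $J$ count the units with $D_i\ge K$. Then $J\sim\operatorname{Bin}(n,p_n)$, where

$$
p_n\ge\Pr\{\operatorname{Pois}(a)\ge K\}\ge e^{-a}a^K/K!=n^{-1+\varepsilon+o(1)}.
$$

Given the totals, the selected values $H_k(Y_i)$ are independent with mean $t_k$, by (2.1) and the independence of $U$ and $D$. Hence, for $k\le K$,

$$
\|\widetilde t_k-t_k\|_Q^2\le36^K\,\mathbb E\frac2{J+1}\le\frac{2\cdot36^K}{np_n}\le n^{-\varepsilon+o(1)}.\qquad\square
$$

For the lower bounds, put $\bar b=b$ if $b<\infty$, and $\bar b=\log^2n$ otherwise. Let $\bar\kappa=\sqrt{a/\bar b}$ and $\bar\Lambda=\Lambda_{\bar\kappa}$. Then $\bar\Lambda\to\Lambda$ pointwise on $[0,\infty]$, and $1/\bar\kappa=e^{o(N_n)}$. Let $F^*$ have density proportional to $s^{-3}$ on $[a,b]$, and put $Q^*=F^*\otimes\gamma$.

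**Lemma A.3 (Indistinguishable samples).** *Fix $\varepsilon>0$ and let $m=\lceil(1+\varepsilon)N_n/\bar\kappa\rceil$. Let $Q,Q'\in\mathcal Q$ with $Q\ge e^{-N_n}Q^*$. Suppose that $\Delta=Q'-Q$ is carried by $[a,\bar b]\times[0,1]$ and satisfies*

$$
\int A(s)\varphi_k(u)\,d\Delta=0\qquad(0\le k\le m,\ A\in\mathcal A_{k,m}).
\tag{A.6}
$$

*Then $\operatorname{TV}_n(Q,Q')\le n^{-c}$.*

*Proof.* Condition (A.6) says that $\Delta$ annihilates all polynomials of total degree at most $m$ in $(\lambda_1,\lambda_2)=(su,s(1-u))$.

For finite $b$, expand the factor $e^{-s}$ in the Poisson probabilities. All terms of total degree at most $m$ cancel. Summing over $y_1+y_2=j$, and then over $j$, gives

$$
\sum_y|P_{Q'}(y)-P_Q(y)|\le2\sum_{j+l>m}\frac{b^{j+l}}{j!\,l!}=2\sum_{i>m}\frac{(2b)^i}{i!}=n^{-1-\varepsilon+o(1)}.
$$

Subadditivity of total variation over the $n$ observations proves the claim.

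Now let $b=\infty$, so that $m=\lceil(1+\varepsilon)\sqrt{\bar b\log n}\rceil$. We use the Gaussian behavior of the Poisson kernel on the square-root scale; see [20] for a related comparison of Poisson and Gaussian mixtures. Let $\pi_j(x)=e^{-x^2}x^{2j}/j!$. For real $x,t$,

$$
|\pi_j(x+it)|=e^{2t^2}\pi_j\bigl(\sqrt{x^2+t^2}\bigr)\le e^{2t^2}\min\{1,2^je^{-x^2/2}\}.
$$

Shifting the contour by $|\xi|/4$ shows that the Fourier transform satisfies $|\widehat\pi_j(\xi)|\le C\sqrt{j+1}\,e^{-\xi^2/8}$. Fourier inversion gives

$$
P_{Q'}(y)-P_Q(y)=\frac1{4\pi^2}\int_{\mathbb R^2}\widehat\pi_{y_1}(\xi_1)\widehat\pi_{y_2}(\xi_2)\Phi(\xi)\,d\xi,
$$

where $\Phi(\xi)=\int\cos(\xi_1\sqrt{\lambda_1})\cos(\xi_2\sqrt{\lambda_2})\,d\Delta$ and $|\Phi|\le2$.

Put $\Xi=(2+\varepsilon)\sqrt{\log n}$ and $R=\Xi\sqrt{\bar b}\le m(2+\varepsilon)/(1+\varepsilon)$. On the ellipse with foci $\pm R$ and semiminor axis $R\sinh t$, the cosine is bounded by $e^{R\sinh t}$. Its Chebyshev truncation $p$ of degree $2m$ on $[-R,R]$ is even. For a small fixed $t$, the truncation error is at most

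$$
Ce^{R\sinh t-2mt}\le Ce^{-cm}.
$$

The average of the two expressions $p(\xi_1\sqrt{\lambda_1}\pm\xi_2\sqrt{\lambda_2})$ is a polynomial of degree at most $m$ in $(\lambda_1,\lambda_2)$, so $\Delta$ annihilates it. Consequently $|\Phi(\xi)|\le Ce^{-cm}$ for $|\xi|\le\Xi$. For $y_1+y_2\le3\bar b$, we obtain

$$
|P_{Q'}(y)-P_Q(y)|\le C\bar b\,\bigl(e^{-cm}+e^{-\Xi^2/8}\bigr)\le C\bar b\,n^{-(1+\varepsilon)/2}.
$$

Under $Q^*$, we have $\Pr(D=j)\ge c(j+1)^{-3}$. Since $\gamma$ has density at least $2/\pi$, it follows that $P_{Q^*}(y)\ge c(y_1+y_2+1)^{-4}$. Finally, $\Pr\{\operatorname{Pois}(\bar b)>3\bar b\}\le e^{-\bar b}$. Therefore

$$
\sum_y\Bigl(\sqrt{P_{Q'}(y)}-\sqrt{P_Q(y)}\Bigr)^2
\le\sum_{y_1+y_2\le3\bar b}\frac{\{P_{Q'}(y)-P_Q(y)\}^2}{P_Q(y)}+2e^{-\bar b}
\le n^{-1-\varepsilon+o(1)}.
$$

The square of $\operatorname{TV}_n(Q,Q')$ is at most $n$ times the left side. $\square$

**Lemma A.4 (Hidden dependence).** *Fix $\varepsilon>0$. Let $G_0,G_1$ be laws on $[0,1]$ whose moments agree up to order $(1+\varepsilon)N_n$. There are $Q\in\mathcal Q_\perp\cap\mathcal Q_0$ and $Q'\in\mathcal Q_0$ such that*

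$$
\|G_Q-G_0\|_{\rm var}+\|G_{Q'}-G_1\|_{\rm var}+\operatorname{TV}_n(Q,Q')\le e^{-cN_n},
$$

*uniformly in $G_0,G_1$.*

*Proof.* Choose $\varepsilon'>0$ with $(1+\varepsilon')^2<1+\varepsilon$ and $(1+\varepsilon')\kappa<1$. Put

$$
m=\lceil(1+\varepsilon')N_n/\bar\kappa\rceil,\qquad a'=(1+\varepsilon')^2a,\qquad \kappa'=\sqrt{a'/\bar b}.
$$

Let $v$ solve $\Lambda_{\kappa'}'(v)=a/a'$. As $n\to\infty$, $\kappa'$ has a limit in $[0,1)$ and $v$ has a limit in $(0,\infty)$. Hence $v-\Lambda_{\kappa'}(v)\ge c_1$ for some $c_1\in(0,1)$.

Let $\mathcal K$ be the set of integers $k$ with $(1+\varepsilon)N_n<k\le m$. Each such $k$ exceeds $\kappa'm$. Lemma A.1(4), applied on $[a',\bar b]$, gives

$$
|A(a)|\le e^{-c_1k}\|A\|_{[a',\bar b]},\qquad k\in\mathcal K,\ A\in\mathcal A_{k,m}.
$$

By the Hahn–Banach and Riesz theorems, there are signed measures $\sigma_k$ on $[a',\bar b]$ with $\|\sigma_k\|_{\rm var}\le e^{-c_1k}$ and $\int A\,d\sigma_k=A(a)$ for all $A\in\mathcal A_{k,m}$. Define

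$$
\Delta=\delta_a\otimes(G_1-G_0)-\sum_{k\in\mathcal K}\{t_k(G_1)-t_k(G_0)\}\,\sigma_k\otimes(2\varphi_k\gamma).
$$

This measure satisfies (A.6). For $k\le(1+\varepsilon)N_n$, this follows from moment matching and orthogonality. For $k\in\mathcal K$, it follows from orthogonality and the choice of $\sigma_k$.

Put $\sigma=\sum_{k\in\mathcal K}|\sigma_k|$ and $\eta=e^{-c_1N_n/3}$. The mass of $\sigma$ is $O(\eta^3)$, and the sum in $\Delta$ is dominated in absolute value by $4\sigma\otimes\gamma$. Choose $\eta'\in[\eta/2,\eta]$ so that

$$
F=(1-\eta)\delta_a+4\sigma/\eta+\eta'F^*
$$

is a probability measure. Set

$$
Q=F\otimes\{(1-\eta)G_0+\eta\gamma\},\qquad Q'=Q+(1-\eta)^2\Delta.
$$

Since $Q\ge(1-\eta)^2\delta_a\otimes G_0+4\sigma\otimes\gamma$, the measure $Q'$ is nonnegative. The law $F$ has a finite mean, and $\Delta$ annihilates $1,s,u,su$. Thus $Q'$ is a probability measure and both laws belong to $\mathcal Q_0$.

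Their $U$-marginals are within $O(\eta)$ of $G_0$ and $G_1$, respectively. Finally, $Q\ge\eta^2Q^*/2\ge e^{-N_n}Q^*$, so Lemma A.3 applies. $\square$

### Proof of Theorem 3.1

Let $\sum_{k\le K}p_k\varphi_k$ be a best approximation to $g$ of degree $K=\lfloor(1-\varepsilon)N_n\rfloor$. Its supremum norm is at most $2$, so $|p_k|\le4$. The estimator $\widehat\theta=p_0+\sum_{k=1}^Kp_k\widehat t_k$ satisfies

$$
|\widehat\theta-\theta_g(Q)|\le E_K(g)+4\sum_{k=1}^K|\widehat t_k-t_k|.
\tag{A.7}
$$

Define $\widetilde\theta$ in the same way from $\widetilde t_k$, with $L_n$ in place of $N_n$. Both upper bounds follow from (A.3).

For any $x\ge0$, there are laws $G_0,G_1$ with equal moments up to order $x$ and

$$
\int g\,d(G_1-G_0)=2E_x(g).
$$

This is trivial if $E_x(g)=0$. Otherwise, duality gives a signed measure of norm one that annihilates polynomials of degree at most $x$ and integrates $g$ to $E_x(g)$. Take twice its negative and positive parts.

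With $x=(1+\varepsilon)N_n$, Lemma A.4 and (A.1) give, for every estimator $\widehat T$,

$$
\|\widehat T-\theta_g(Q)\|_Q+\|\widehat T-\theta_g(Q')\|_{Q'}\ge2E_{(1+\varepsilon)N_n}(g)-e^{-cN_n},
\tag{A.8}
$$

where $Q\in\mathcal Q_\perp\cap\mathcal Q_0$ and $Q'\in\mathcal Q_0$. This proves the first lower bound.

For independence, take $x=\lfloor(1+\varepsilon)L_n\rfloor$ and the laws $\delta_a\otimes G_0$ and $\delta_a\otimes G_1$. Their count distributions agree on $\{D\le x\}$. Hence

$$
\operatorname{TV}_n\le n\Pr\{\operatorname{Pois}(a)>x\}\le\frac{na^{x+1}}{(x+1)!}=n^{-\varepsilon+o(1)}.
\tag{A.9}
$$

Apply (A.1) again. $\square$

### Proof of Theorem 3.2

*Upper bounds.* Let $V(x)=\sum_{k\ge1}k^{-1}\sin kx$, which equals $(\pi-x)/2$ on $(0,2\pi)$. Favard's theorem on the $L^1$ approximation of $V$ [9, Chapter 7] states that

$$
\chi_K(x)=V(x)-\frac{\pi}{2K}\sum_{k=1}^{K-1}\cot\Bigl(\frac{k\pi}{2K}\Bigr)\sin kx
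\quad\text{satisfies}\quad
\int_{-\pi}^{\pi}|\chi_K|=\frac{\pi^2}{2K}.
$$

For $\psi\in[0,\pi]$ and almost every $\phi\in(0,\pi)$,

$$
\mathbf 1\{\psi\le\phi\}=\frac1\pi\{\phi+V(\phi-\psi)+V(\phi+\psi)\}.
$$

Write $U=\sin^2(\psi/2)$, so that $\varphi_k(U)=\cos k\psi$. Let $F$ be the distribution function of $U$, and let $F_K$ be (3.2) with $t_k$ in place of $\widehat t_k$. At almost every $u=\sin^2(\phi/2)$,

$$
F(u)-F_K(u)=\frac1\pi\mathbb E_Q\{\chi_K(\phi-\psi)+\chi_K(\phi+\psi)\}.
$$

Since $du=\frac12\sin\phi\,d\phi$ and $|\chi_K|$ is even and periodic,

$$
\int_0^1|F-F_K|\le\frac1{2\pi}\int_{-\pi}^{\pi}|\chi_K|=\frac{\pi}{4K}.
$$

The weights $K^{-1}\cot(k\pi/2K)$ lie in $[0,1]$. Comparing quantile functions and applying Fubini's theorem gives

$$
\begin{aligned}
W_1(\widehat G,G_Q)
&\le\int_0^1\!\!\int_0^1\bigl|\mathbf 1\{\widehat F(u)<y\}-\mathbf 1\{F(u)<y\}\bigr|\,du\,dy\\
&\le\int_0^1|\widehat F-F|\le\frac{\pi}{4K}+\sum_{k=1}^{K-1}|\widehat t_k-t_k|.
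\end{aligned}
$$

Apply (A.3) and let $\varepsilon\to0$. For independence, use $\widetilde t_k$ and $L_n$.

*Lower bounds.* Fix an integer $\ell\ge1$. Let $f_\ell(\psi)$ be proportional to $\sin^{2\ell}\psi$, with average one over a period. For $K>2\ell$ and $i=0,1$, set

$$
G_i=\frac1K\sum_{j=0}^{K-1}f_\ell(\psi_{j,i})\,\delta_{\sin^2(\psi_{j,i}/2)},
\qquad \psi_{j,i}=\frac{(2j+i)\pi}{K}.
$$

Equally spaced $K$-point quadrature is exact for trigonometric polynomials of degree below $K$. Thus $G_0$ and $G_1$ are probability measures with equal moments up to order $K-1-2\ell$.

The atom of $G_1$ with angle $\psi$ is at distance at least $\frac{\pi}{2K}(|\sin\psi|-\pi/K)$ from the support of $G_0$. Consequently,

$$
\liminf_{K\to\infty}K\,W_1(G_0,G_1)\ge\frac14\int_0^{2\pi}f_\ell(\psi)|\sin\psi|\,d\psi.
$$

The right side tends to $\pi/2$ as $\ell\to\infty$.

Take $K=\lceil(1+\varepsilon)N_n\rceil+2\ell+1$. Apply Lemma A.4 and (A.1), noting that $W_1$ is bounded by the variation norm on $[0,1]$. Letting $n\to\infty$, then $\ell\to\infty$ and $\varepsilon\to0$, gives

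$$
\inf_{\widehat G}\Bigl\{\sup_{Q\in\mathcal Q_\perp\cap\mathcal Q_0}\mathbb E_QW_1(\widehat G,G_Q)+\sup_{Q\in\mathcal Q_0}\mathbb E_QW_1(\widehat G,G_Q)\Bigr\}\ge\frac{\pi-o(1)}{2N_n}.
\tag{A.10}
$$

This proves the lower bound for $\mathcal Q_0$ and $\mathcal Q$. For $\mathcal Q_\perp$, replace $N_n$ by $L_n$ and use (A.9). $\square$

### Proof of Theorem 3.3

Put $v_0=-\log\rho(g)\in[0,\infty]$. By (2.3), both displayed assertions amount to

$$
\limsup_{n\to\infty}N_n^{-1}\log R_n(g,\mathcal Q)=-\Lambda(v_0).
$$

Let $g_k$ be the coefficients of $g$ in the basis $\varphi_k$. The standard inequalities

$$
\tfrac12|g_{k+1}|\le E_k(g)\le\sum_{j>k}|g_j|
\tag{A.11}
$$

show that $\limsup|g_k|^{1/k}=e^{-v_0}$.

*Upper bound.* If $v_0=0$, boundedness of the risk suffices. Otherwise take $0<v<v_0$, so that $\sum|g_k|e^{kv}<\infty$. By (A.2), the estimator $g_0+\sum_{k\ge1}g_k\widehat t_k$ has error $O(e^{-\beta N_n\Lambda(v)})$, uniformly in $Q$. Let $\beta\uparrow1$ and $v\uparrow v_0$.

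*Perturbation of one moment.* Fix $\varepsilon>0$ and let $m=\lceil(1+\varepsilon)N_n/\bar\kappa\rceil$. In the rest of this proof, $d_{k,m}$ and $c_{k,j}$ refer to $[a,\bar b]$.

For $k\ge1$, duality gives a signed measure $\nu$ of norm one on $[a,\bar b]$ that annihilates $\mathcal A_{k,m}$ and has total mass $d_{k,m}$. The probability measures

$$
Q_\pm=\tfrac12Q^*+\tfrac12\{|\nu|\otimes\gamma\pm\nu\otimes(\varphi_k\gamma)\}
$$

satisfy the conditions of Lemma A.3. Their values of $\theta_g$ differ by $g_kd_{k,m}/2$. By (A.1), uniformly in $k\ge1$,

$$
R_n(g,\mathcal Q)\ge|g_k|d_{k,m}/5.
\tag{A.12}
$$

If $k\ge2$, both laws have $\mathbb E[U\mid S]=1/2$, so (A.12) also holds for $\mathcal Q_0$.

*The case $v_0=\infty$.* Fix $k\ge1$ with $g_k\ne0$, taking $k\ge2$ if $g$ is not affine. Lemma A.1(3) gives $d_{k,m}\ge e^{-\bar\kappa m\bar\Lambda(\infty)}$. Insert this in (A.12) and let $\varepsilon\to0$.

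*The case $v_0=0$.* Along a subsequence, $E_k(g)=e^{-o(k)}$. For each large such $k$, choose $n$ with $2N_n\le k\le3N_n$. Theorem 3.1 gives $R_n(g,\mathcal Q_0)\ge e^{-o(N_n)}$. If $E_k(g)^{1/k}\to1$, this holds along all $n$.

*The case $0<v_0<\infty$.* Put $\alpha=\Lambda'(v_0)$. Since $N_n\to\infty$ and $N_{n+1}/N_n\to1$, along a subsequence of $n$ there are integers $k=k(n)$ with

$$
k/N_n\to\alpha,\qquad |g_k|=e^{-kv_0+o(k)}.
\tag{A.13}
$$

If $E_k(g)^{1/k}$ converges, this is possible along all $n$. Indeed, let $l=\lfloor\alpha N_n\rfloor$, and let $k>l$ maximize $|g_k|$. By (A.11), $\sum_{j>2l}|g_j|=o(E_l(g))$. Hence $E_l(g)/(2l)\le|g_k|\le2E_{k-1}(g)$, which implies (A.13).

Choose $v>v_0$ with $\Lambda'(v)=\alpha/(1+2\varepsilon)$, and put

$$
\omega_j=|c_{k,j}|\exp\{-kv+\bar\kappa j\bar\Lambda(v)\}.
$$

Lemma A.1(1) gives $\sum_j\omega_j\ge1$ and, for every $v'>0$,

$$
\omega_j\le\exp\bigl[k(v'-v)-\bar\kappa j\{\bar\Lambda(v')-\bar\Lambda(v)\}\bigr].
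$$

Note that $(1+\varepsilon)\Lambda'(v)<\alpha<(1+3\varepsilon)\Lambda'(v)$. Taking a fixed $v'$ slightly below $v$, and then one slightly above $v$, gives

$$
\sum_{j\le m}\omega_j\le(m+1)e^{-cN_n},
\qquad
\sum_{\bar\kappa j>(1+3\varepsilon)N_n}\omega_j\le C\bar\kappa^{-1}e^{-cN_n}.
$$

Both bounds tend to zero, and only $e^{o(N_n)}$ indices remain. Some $j>m$ with $\bar\kappa j\le(1+3\varepsilon)N_n$ therefore has $\omega_j\ge e^{-o(N_n)}$. By Lemma A.1(3),

$$
d_{k,m}\ge|c_{k,j}|\ge\exp\{kv-(1+3\varepsilon)N_n\Lambda(v)-o(N_n)\}.
$$

Combining this with (A.12), (A.13) and $v>v_0$ yields

$$
R_n(g,\mathcal Q_0)\ge\exp\{-(1+3\varepsilon)N_n\Lambda(v)-o(N_n)\}
$$

along the chosen values of $n$. Finally, $v\to v_0$ as $\varepsilon\to0$. $\square$

### Proof of Theorem 4.1

Since $N_n/L_n\to\kappa$, (4.1) shows that $x\ge\kappa^p$ and $y\ge1$ are necessary. Inequality (A.8), with $\varepsilon\to0$, gives $x+y\ge2$. An estimator that is asymptotically minimax on $\mathcal Q_\perp$ has $x=\kappa^p$, and hence $y\ge2-\kappa^p$. The Wasserstein assertion follows from (A.10).

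For sufficiency, put $e_n=E_{(1-\varepsilon)N_n}(g)$ and $e_n'=E_{(1-\varepsilon)L_n}(g)$. By (A.7) and (A.3),

$$
|\widehat\theta-\theta_g|\le e_n+\xi\ \text{ on }\mathcal Q,
\qquad
|\widetilde\theta-\theta_g|\le e_n'+\xi'\ \text{ on }\mathcal Q_\perp,
$$

where $\xi,\xi'\ge0$ have $L^2$ norms $o(L_n^{-p})$, uniformly on the respective classes. The definition (4.2) implies

$$
|\widehat\theta^{\rm ad}-\theta_g|\le|\widehat\theta-\theta_g|+z_n,
\qquad
|\widehat\theta^{\rm ad}-\theta_g|\le\max\{|\widetilde\theta-\theta_g|,\ |\widehat\theta-\theta_g|-z_n\}.
$$

Up to $o(L_n^{-p})$, the maximal errors are therefore at most $\max\{e_n',e_n-z_n\}$ on $\mathcal Q_\perp$ and $e_n+z_n$ on $\mathcal Q$.

The choice $z_n=(y-1)e_n$ attains $(\max\{\kappa^p,2-y\},\,y)$ up to the factor $(1-\varepsilon)^{-p}$. The choice $z_n=e_n-e_n'$ gives the errors $e_n'$ and $2e_n-e_n'$. Letting $\varepsilon$ decrease to zero sufficiently slowly proves both attainment claims. $\square$
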